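# FGD: A frozen-gradient decomposition for the convergence of federated sparse sharpness-aware minimization

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One induction and one descent inequality prove convergence under both full and partial participation
- The learning rate range of UFPS is kept, and the sparse masks may be arbitrary
- The bound printed in UFPS omits two terms, and examples show that both are needed

**THE BIGGER PICTURE** Convergence proofs for federated sharpness-aware training usually follow how far the local models move, how their perturbations rotate, and how sampled clients differ along their trajectories. One quantity is enough: the error made by pretending that a client's gradient stays fixed during a round.

## SUMMARY

The UFPS framework of Jiang, Ma, Zeng and Ying comes with convergence theorems for its optimizer, sparse Unified Sharpness Aware Minimization (sUSAM). Their proofs use twelve lemmas. We give a self-contained proof with one short lemma, which treats every number of participating clients at once. It yields the announced rates for all announced learning rates, with a constant that depends on the problem but not on the numbers of rounds, local steps or clients. The theorems are false if read literally: they need an ordinary variance bound, and their error bound needs a noise term and a term of order $L^2\rho^2$. We prove the corrected statement and show that these corrections cannot be avoided.

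**Keywords:** Federated Learning; Sharpness Aware Minimization; Nonconvex Convergence

## 1 INTRODUCTION

In federated averaging (FedAvg) [2], clients take several gradient steps before a server combines their models. Sharpness aware minimization (SAM) [3] evaluates each gradient at a perturbed model, and its sparse variant [4] perturbs only the coordinates selected by a mask. The sUSAM optimizer of UFPS [1] joins these ideas. The main theoretical result of [1] is its convergence analysis, stated as Theorem 2 for full participation and Theorem 3 for partial participation. (Theorem 1 there is a separate generalization bound adapted from [5], which we do not discuss.)

*The analysis faces two difficulties: local gradients are taken away from the global model, and only some clients report back.* In [1], the first is handled by separate recursions for model drift and perturbation drift. The second requires further moment estimates and a second proof.

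We address both through a frozen-gradient decomposition (FGD). Each local gradient is written as the client's gradient at the start of the round, plus centered noise, plus a remainder. A single induction bounds the remainder. That bound holds for every set of sampled clients, so sampling has to be analyzed only for fixed vectors.

Our contributions are the following.

- We prove one bound for all participation levels (Theorem 1). The complete proof is Note S2.
- We derive the rates announced in [1] without its assumptions on gradient directions and masks (Corollary 1).
- We show that the literal statements in [1] fail, and that the two terms we add are necessary (Examples 1 and 2).

## 2 RELATED WORK

### 2.1 Convergence of Federated Averaging

Karimireddy et al. [6] and Yang et al. [7] analyze FedAvg with separate local and global learning rates. Comparing local gradients with those at the global model is already part of these analyses. The learning rate conditions and tuning in [1] follow the pattern of [7], where partial participation has its own theorem and further conditions.

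The closest result to ours is Theorem 1 of Jhunjhunwala et al. [8], whose proof follows Wang et al. [9]. It covers all participation levels and has the form of our bound at $\rho=0$. It has no perturbation, and its limit on the product of the learning rates is 24 times smaller. The recent analysis of Wang, Huang, Johansson and Pu [10] allows more general noise and heterogeneity than ours. It uses eight lemmas, virtual trajectories for unselected clients, and an estimate of gradient dissimilarity along those trajectories.

### 2.2 Gradient Descent with Bias

Our descent step is the usual one for biased stochastic gradients, as in Ajalloeian and Stich [11]. Sun and Tao [12] state it for federated updates and bound the bias by the local drift. Unrolling the local steps and summing the noise as a martingale is also known; see, for example, Morishita [13, Lemma D.10]. Our induction is a discrete Gronwall argument of this kind, applied to the root mean square of the gradient remainder.

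### 2.3 Federated Sharpness Aware Minimization

The proof in [1] adapts the FedSAM analysis of Qu et al. [14], which follows the loss along perturbed models and assumes bounded variance of normalized gradients. For centralized SAM, Si and Yun [15] prove bounds with an additive $L^2\rho^2$ term and use a sine function to show that it is unavoidable. Example 2 is a variant of their construction.

## 3 RESULTS

### 3.1 Problem formulation

Let $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$ have infimum $f^*>-\infty$. Fix $w^0$ and put $F=f(w^0)-f^*$. In round $r$, the server draws a set $\mathcal S^r$ of $S$ clients, uniformly without replacement and independently of the past. Full participation is the case $S=N$.

Each selected client starts from $w_{i,0}=w^r$. For $k=0,\dots,K-1$ it computes

$$
\delta_{i,k}=\rho\,\frac{q_{i,k}}{\|q_{i,k}\|}\odot m_{i,k},\qquad
g_{i,k}=\nabla f_i(w_{i,k}+\delta_{i,k},\xi_{i,k}),\qquad
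w_{i,k+1}=w_{i,k}-\eta_l\,g_{i,k}.
$$

Here $q_{i,k}$ is the ascent gradient, $m_{i,k}\in\{0,1\}^d$ is the mask, $\xi_{i,k}$ is a mini-batch, and $0/0=0$. We use only the fact that $\|\delta_{i,k}\|\le\rho$. The server then sets

$$
w^{r+1}=w^r+\frac{\eta_g}{S}\sum_{i\in\mathcal S^r}(w_{i,K}-w^r).
$$

The learning rates are positive. We abbreviate

$$
a=KL\eta_l,\qquad \gamma=K\eta_l\eta_g,\qquad b=L\gamma,\qquad
\chi=\frac{N-S}{N-1}\quad(\chi=0\text{ if }S=N).
$$

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Heterogeneity).** At every global iterate, $\|\nabla f_i(w^r)-\nabla f(w^r)\|\le\sigma_g$ for all $i$.

**Assumption 3 (Noise).** Order the local steps of a round by $k$ and then by $i$. Given the previous rounds, $\mathcal S^r$ and the earlier steps, the noise

$$
\zeta_{i,k}=g_{i,k}-\nabla f_i(w_{i,k}+\delta_{i,k})
$$

has mean zero and second moment at most $\sigma^2<\infty$.

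Assumptions 1 and 2 are those of [1]. Unbiasedness at the perturbed model is used in Lemma 4.4 there. Assumption 3 of [1] speaks of bounded variance, but its displayed inequality bounds only the error of the *normalized* gradient, by $\sigma_l$. We take the words at face value, since Example 1 shows that the display alone is insufficient. We do not need that display, nor Assumption 4 of [1], which bounds the masked-out part of the normalized gradient by $G_s$.

### 3.2 Counterexample study

For $a\le1/10$ and $b\le1$, Theorems 2 and 3 of [1] assert

$$
\min_r\mathbb E\|\nabla f(w^r)\|^2\le\frac1C\Big(\frac{F}{\gamma R}+\Phi_0\Big),\qquad
\Phi_0=90a^2\sigma_g^2+\mathbf 1_{S<N}\frac{9b\sigma_g^2}{2S}+\cdots.
\tag{Equation 1}
$$

The proofs there require $0<C<\frac12-30a^2$. The omitted terms are nonnegative and tend to zero with $a$ and $b$. For the choice

$$
\eta_l=\frac1{\sqrt R\,KL},\qquad \eta_g=\sqrt{KS},\qquad \rho=\frac1{\sqrt R},
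\tag{Equation 2}
$$

the announced rate for the average of $\mathbb E\|\nabla f(w^r)\|^2$ over $R$ rounds is

$$
O\Big(\frac{LF}{\sqrt{RKS}}+\mathbf 1_{S<N}\frac{\sqrt K\sigma_g^2}{\sqrt{RS}}+\frac{\sigma_g^2}{R}+H\Big).
\tag{Equation 3}
$$

Here $H$ is a sum of nonnegative terms of order $R^{-3/2}$ or smaller. We have restored a factor $R$ in Equation 1 and a gradient sign in the rate, as the derivations in [1] intend.

The next two examples, verified in Note S3, limit what can be proved.

**Example 1 (Noise).** Take one client, $K=1$, $f(w)=w^2/2$ and additive noise of variance $\sigma^2$, with the parameters of Equation 2. All displayed assumptions of [1] hold, even if $\sigma=\infty$. In that case $\mathbb E|f'(w^r)|^2=\infty$ for every $r\ge1$. If $0<\sigma<\infty$, the average squared gradient is at least $(1-o(1))\sigma^2/(4\sqrt R)$, even when $F=0$.

**Example 2 (Perturbation).** For every $L,\rho>0$, there is a problem with identical clients and exact gradients on which, for all learning rates and all $r$,

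$$
\|\nabla f(w^r)\|^2=LF=4L^2\rho^2/\pi^2 .
$$

Example 2 contradicts Equation 1 for any fixed $C$: take $a,b$ small and then $R$ large. With $\rho=R^{-1/2}$, its squared gradient has order $L^2/R$, while Equation 3 has order $L^2/R^{3/2}$. Together, the examples show that the constant in Equation 3 must depend on both $\sigma^2/(LF)$ and $L/F$.

The two omissions can be located in [1]. Its Lemma 4.4 counts only the randomness of the perturbation. The first step in the proof of its Theorem 2 identifies the gradient at a model with the gradient at its perturbation.

### 3.3 Main results

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\eta_l\le\frac1{10KL}$ and $\eta_l\eta_g\le\frac1{KL}$. For every $1\le S\le N$, every $R\ge1$ and any masks,*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w^r)\|^2\le\frac1C\Big(\frac F{\gamma R}+\Phi\Big),
\qquad C=\frac12-5a^2\ge\frac9{20},
$$

*where*

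$$
\Phi=5a^2\sigma_g^2+\frac{b\chi\sigma_g^2}{S}
+\Big(\frac bS+5a^2\Big)\frac{\sigma^2}{K}+5L^2\rho^2 .
$$

The same bound holds for the minimum over $r$. Our $C$ exceeds every value allowed in Equation 1, and the first two terms of $\Phi$ are at most their counterparts in $\Phi_0$. The last two terms are the corrections required by Examples 1 and 2.

**Corollary 1.** *Under Assumptions 1–3, choose the parameters by Equation 2. Let $R\ge\max\{100,KS\}$, which is exactly what the two learning rate conditions require. Then*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(w^r)\|^2\le
\frac{20}9\left(\frac{LF+\sigma^2}{\sqrt{RKS}}+\chi\frac{\sqrt K\sigma_g^2}{\sqrt{RS}}
+\frac{5(\sigma_g^2+\sigma^2/K+L^2)}{R}\right).
$$

*In particular, if $F>0$, Equation 3 holds with $H$ deleted and with implied constant $14\big(1+\frac{\sigma^2+L^2}{LF}\big)$.*

## 4 Discussion

The saving comes from the choice of the quantity to estimate. One bound on the gradient remainder replaces the model drift recursion, the perturbation drift recursion, and the moment estimates for sampled local trajectories. The loss is never evaluated along perturbed models, and unselected clients need no virtual trajectories. The individual tools are standard, as credited above, but we know of no shorter complete proof even for FedAvg, which is the case $\rho=0$.

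The proof also explains why sparsity does not harm the guarantee: a mask cannot lengthen a perturbation. Likewise, the ascent gradient may come from arbitrarily augmented data.

Theorem 1 concerns the recursion analyzed in [1]. Neither analysis covers the AdamW updates, adaptive rescaling or uncertainty-based aggregation used in the experiments there.

## 5 SUPPLEMENTAL INFORMATION

### Note S1. Notations

Fix a round and condition on all previous rounds. Write $w=w^r$, $G=\nabla f(w)$ and $\mathcal S=\mathcal S^r$. For a random vector $X$, let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, which satisfies the triangle inequality.

Define the remainder $e_{i,k}$ by the frozen-gradient decomposition

$$
g_{i,k}=\nabla f_i(w)+\zeta_{i,k}+e_{i,k}.
$$

Thus $e_{i,k}=\nabla f_i(w_{i,k}+\delta_{i,k})-\nabla f_i(w)$, and Assumption 1 gives

$$
\|e_{i,k}\|\le L\rho+L\|w_{i,k}-w\|.
\tag{Equation 4}
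$$

Given $\mathcal S$, the noises are martingale differences and hence pairwise orthogonal. A sum of $n$ of them therefore has mean zero and rms norm at most $\sqrt n\,\sigma$.

### Note S2. Proof of Theorem 1

**Lemma 1 (Remainder).** *Conditionally on $\mathcal S$, for all $i\in\mathcal S$ and $0\le k<K$,*

$$
\|e_{i,k}\|_{\rm rms}\le\varepsilon:=\frac{L\rho+a\big(\|G\|+\sigma_g+\sigma/\sqrt K\big)}{1-a}.
$$

*Proof.* Suppose the claim holds for all $j<k$, which is vacuous when $k=0$. Then

$$
\begin{aligned}
\|e_{i,k}\|_{\rm rms}
&\overset{(1)}\le L\rho+L\eta_l\Big\|\sum_{j<k}\big(\nabla f_i(w)+\zeta_{i,j}+e_{i,j}\big)\Big\|_{\rm rms}\\
&\overset{(2)}\le L\rho+L\eta_l\big(K(\|G\|+\sigma_g)+\sqrt K\sigma+K\varepsilon\big)=\varepsilon .
\end{aligned}
$$

Step (1) inserts the local updates into Equation 4. Step (2) uses Assumption 2, orthogonality of the noises, and the induction hypothesis. ∎

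*Proof of Theorem 1.* Averaging the decomposition over the $KS$ local steps gives $w^{r+1}=w-\gamma(G+z+e)$, where

$$
z=\frac1S\sum_{i\in\mathcal S}u_i+\frac1{KS}\sum_{i,k}\zeta_{i,k},\qquad
u_i=\nabla f_i(w)-G,\qquad
e=\frac1{KS}\sum_{i,k}e_{i,k}.
$$

Since $\varepsilon$ does not depend on $\mathcal S$, Lemma 1 gives $\|e\|_{\rm rms}\le\varepsilon$.

The $u_i$ are fixed vectors with sum zero, so $\mathbb Ez=0$ and $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2$. For $S<N$, the inclusion probabilities of one and of two clients give

$$
\mathbb E\Big\|\sum_{i\in\mathcal S}u_i\Big\|^2
=\Big(\frac SN-\frac{S(S-1)}{N(N-1)}\Big)\sum_{i=1}^N\|u_i\|^2\le S\chi\sigma_g^2 .
$$

For $S=N$ the sum is zero. The noises are centered given $\mathcal S$, so the two parts of $z$ are orthogonal, and

$$
\mathbb E\|z\|^2\le V:=\frac{\chi\sigma_g^2}S+\frac{\sigma^2}{KS}.
$$

Therefore

$$
\begin{aligned}
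\frac{\mathbb Ef(w^{r+1})-f(w)}\gamma
&\overset{(1)}\le-\langle G,G+\mathbb Ee\rangle+\frac b2\,\mathbb E\|G+z+e\|^2\\
&\overset{(2)}=-\Big(1-\frac b2\Big)\|G\|^2-(1-b)\langle G,\mathbb Ee\rangle+\frac b2\,\mathbb E\|z+e\|^2\\
&\overset{(3)}\le-\frac12\|G\|^2+\varepsilon^2+bV\\
&\overset{(4)}\le-C\|G\|^2+\Phi .
\end{aligned}
$$

Step (1) is $L$-smoothness of $f$, and step (2) expands the square. Both use $\mathbb Ez=0$. Step (3) uses $b\le1$ together with

$$
|\langle G,\mathbb Ee\rangle|\le\tfrac12(\|G\|^2+\varepsilon^2),\qquad
\mathbb E\|z+e\|^2\le2V+2\varepsilon^2 .
$$

Step (4) uses Cauchy–Schwarz and $4/(1-a)^2\le5$, which give

$$
\varepsilon^2\le5\big(L^2\rho^2+a^2\|G\|^2+a^2\sigma_g^2+a^2\sigma^2/K\big).
$$

Now take full expectations. Each $\mathbb Ef(w^r)$ is finite, by induction from this inequality and $f\ge f^*$. Sum over $r=0,\dots,R-1$, use $f(w^R)\ge f^*$, and divide by $CR$. ∎

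*Proof of Corollary 1.* Substitute $a=\rho=R^{-1/2}$, $b=\sqrt{KS/R}$ and $\gamma=b/L$ into Theorem 1. For the last assertion, $R\ge KS$ gives $1/R\le1/\sqrt{RKS}$. The terms without $\sigma_g$ in the bracket then total at most $(LF+6\sigma^2+5L^2)/\sqrt{RKS}$. ∎

**Remark 1 (Indexing).** The rate in [1] is written as an average over $w^2,\dots,w^{R+1}$. Applying Theorem 1 to $R+2$ rounds with the same parameters bounds that average too, at the cost of a factor $(R+2)/R$.

**Remark 2 (Reusing the mini-batch).** If one fresh mini-batch serves for both ascent and descent, $g_{i,k}$ need not be unbiased at the perturbed model. Suppose instead that every $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz, and that it is unbiased with variance at most $\sigma^2$ at each fixed point. Redefine

$$
\zeta_{i,k}=\nabla f_i(w_{i,k},\xi_{i,k})-\nabla f_i(w_{i,k}).
$$

These are again martingale differences. The remainder becomes

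$$
e_{i,k}=\big[\nabla f_i(w_{i,k}+\delta_{i,k},\xi_{i,k})-\nabla f_i(w_{i,k},\xi_{i,k})\big]+\big[\nabla f_i(w_{i,k})-\nabla f_i(w)\big],
$$

which satisfies Equation 4. Theorem 1 therefore holds with the same proof and constants.

### Note S3. Proof of Examples 1 and 2

**Example 1.** Use sample losses $w^2/2+\xi w$ with independent, identically distributed, centered $\xi$ of variance $\sigma^2\in(0,\infty]$. Use independent samples for ascent and descent, and any masks. Then $L=1$ and $\sigma_g=0$. The displayed Assumptions 3 and 4 of [1] hold automatically with $\sigma_l=2$ and $G_s=1$, because they involve only vectors of length at most one.

Equation 2 gives $b=\rho=R^{-1/2}$. Writing $\delta^j$ and $\xi^j$ for the perturbation and descent sample of round $j$, we have

$$
w^r=(1-b)^rw^0-b\sum_{j<r}(1-b)^{r-1-j}(\delta^j+\xi^j).
$$

The perturbations contribute at most $\rho$ in absolute value. Hence, with unconditional expectations,

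$$
\|w^r\|_{\rm rms}\ge\sigma\left(\frac{b\,\big(1-(1-b)^{2r}\big)}{2-b}\right)^{1/2}-\rho .
$$

If $\sigma=\infty$, this is infinite for every $r\ge1$. If $\sigma<\infty$ and $r\ge\sqrt R$, then $(1-b)^{2r}\le \exp(-2)$, so the right side is at least $\frac12\sigma R^{-1/4}-R^{-1/2}$. Since $f'(w)=w$, squaring and averaging proves the claim for every $w^0$, including $w^0=0$. ∎

**Example 2.** Give every client the $L$-smooth loss

$$
f(w)=\frac{4L\rho^2}{\pi^2}\sin\frac{\pi w}{2\rho}.
$$

Use exact gradients, the mask $m=1$ and $w^0=0$. Then $\sigma=\sigma_g=\sigma_l=G_s=0$ and $F=4L\rho^2/\pi^2$. Since $f'(0)=2L\rho/\pi>0$, the perturbation equals $\rho$. But $f'(\rho)=0$, so no local step moves the model. Thus $w^r=0$ and $|f'(w^r)|^2=4L^2\rho^2/\pi^2$ for all $r$. ∎

## Reference

1. L. Jiang, L. Y. Ma, T. Y. Zeng and S. H. Ying. UFPS: A unified framework for partially-annotated federated segmentation in heterogeneous data distribution. arXiv:2311.09757, 2023.
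2. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
3. P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
4. P. Mi, L. Shen, T. Ren, Y. Zhou, X. Sun, R. Ji and D. Tao. Make sharpness-aware minimization stronger: A sparsified perturbation approach. arXiv:2210.05177, 2022.
5. A. Sinha, H. Namkoong and J. Duchi. Certifiable distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.
6. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
7. H. Yang, M. Fang and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021. arXiv:2101.11203.
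8. D. Jhunjhunwala, P. Sharma, A. Nagarkatti and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022. arXiv:2207.14130.
9. J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.
10. Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
11. A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
12. Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
13. G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.
14. Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang and Z. Lu. Generalized federated learning via sharpness aware minimization. *ICML*, 2022. arXiv:2206.02618.
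15. D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023. arXiv:2306.09850.
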